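# Temporal logic on deterministic rational flows of time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rational Kripke models whose accessibility relation is a linear order recognized by a *deterministic* asynchronous two-tape automaton. In every such model, each formula with Since and Until, and in fact each first-order formula with one free variable, defines an effectively computable regular set. Hence these models have decidable first-order theories. The result fails for deterministic partial orders, already for a single Until. We also show that the ordinals with such a presentation are exactly those below $\omega^{\omega^\omega}$, so the class properly extends that of automatic linear orders.

## 1 Introduction

Symbolic model checking of an infinite system needs a finitely representable family of sets of states that is closed under the operators of the logic. Bekker and Goranko [1] showed that the regular sets form such a family for the basic tense logic $\mathbf K_t$ on every rational graph. Their accessibility relation is a one-step relation, which they distinguish from a flow of time. They also observed that stronger languages soon become undecidable, the hybrid formula ${\downarrow}x.\langle R\rangle x$ being an example.

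In this paper we ask what happens when the rational relation *is* a flow of time, that is, a linear order. Which flows can be presented in this way? Do Since and Until, the natural operators on them, preserve regularity? We treat these questions for orders recognized by deterministic transducers in the sense of Rabin and Scott [15], and prove the following.

1. On a deterministic rational linear order with a regular valuation, every first-order formula with one free variable has an effectively computable regular extension (Theorems 2 and 3). This covers Since and Until, hybrid binders, and nested modalities $\Diamond^{\ge k}$.
2. The deterministic rational ordinals are exactly those below $\omega^{\omega^\omega}$. It is decidable whether a deterministic rational linear order is a well-order (Theorem 1).

First-order logic is decidable on automatic structures [11], but can be undecidable on a fixed rational graph [21]. The closest positive result we know for asynchronous presentations is that of Carayol and Morvan [4]: rational *trees* have decidable first-order theories.

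Item 1 cannot be obtained by passing to an automatic presentation, because the automatic ordinals are those below $\omega^\omega$, as Delhommé proved [7]. He obtained the bound $\omega^{\omega^\omega}$ for tree-automatic ordinals, and automata on words of length $\omega^n$ give the bound $\omega^{\omega^n}$ [17, 8]. Those machines are all synchronous, and their relations are closed under intersection. Deterministic rational relations are not, so a different method is needed.

Our method is to regard the future of a point as a formal power series. The statement "no point of $Z$ lies between these two points" then becomes a linear equation, and a dimension argument turns such equations into finite automata.

Section 2 fixes the terminology. Section 3 introduces the flows and determines their ordinals. Sections 4 and 5 provide the two main tools, which are applied to Since and Until in Section 6 and to stronger languages in Section 7.

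## 2 Preliminaries

### 2.1 Temporal logic

On a strict partial order, $\mathsf U(\varphi,\psi)$ holds at $u$ if $\varphi$ holds at some $y>u$ and $\psi$ holds at every $z$ with $u<z<y$. We write $[\![\varphi]\!]$ for the set of points where $\varphi$ holds.

A *gap* of a linear order is a partition into a non-empty lower part with no greatest element and a non-empty upper part with no least element. The *Stavi connective* $\mathsf U'(\varphi,\psi)$ holds at $u$ if there is a gap above $u$ such that:

- $\psi$ holds at all points between $u$ and the gap;
- $\psi$ fails arbitrarily soon after the gap;
- $\varphi$ holds on some non-empty initial segment of the upper part.

The connectives $\mathsf S$ and $\mathsf S'$ are the mirror images of $\mathsf U$ and $\mathsf U'$.

By Stavi's theorem (see [9]), every first-order formula with one free variable, in the signature of $<$ and unary predicates, is equivalent over all linear orders to a temporal formula in $\mathsf U,\mathsf S,\mathsf U',\mathsf S'$. Such a formula can be computed by searching for a first-order proof of the equivalence.

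### 2.2 Deterministic transducers

In a **deterministic transducer**, each state is either halting (accepting or rejecting) or assigned to one of two tapes. In a state assigned to a tape, the transducer reads the next letter of that tape, and this letter determines the next state. A pair is accepted if both words are read completely and an accepting state is reached.

Words carry an end marker. We count the marker as part of the word, and use only the consequence that the set $S$ of points is a *prefix-free* regular language.

By running an automaton for $S$ on each tape, we may assume that the transducer reads every pair in $S\times S$ to the end. The deterministic relations on $S$ are therefore effectively closed under complement in $S\times S$, as well as under inverse and under restriction of either coordinate to a regular set. They include the automatic relations.

### 2.3 Formal series

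We identify a language with its characteristic series in the ring $\mathbb Q\langle\!\langle\Sigma\rangle\!\rangle$ of non-commutative power series. Limits are taken coefficientwise, and products are continuous. Equality of rational series over $\mathbb Q$ is decidable [3].

This ring embeds in a division ring $\mathbb K$. Indeed, give the free group on $\Sigma$ a bi-invariant order that compares exponent sums first. Then $\Sigma^*$ is well-ordered, and the series with well-ordered support form a division ring [13]. The use of this embedding for multitape automata is due to Harju and Karhumäki [10].

A deterministic transducer has the following *matrix representation* (cf. [14]). Let $\mu(a)_{pq}$ be the set of words $h$ such that, from state $p$, the transducer reads $h$ on tape 2, then $a$ on tape 1, and arrives in $q$. Let $\gamma_p$ be the set of words which, read on tape 2 alone, lead from $p$ to acceptance. Extend $\mu$ multiplicatively. By determinism, all entries of $\mu(v)$ and $\mu(v)\gamma$ have coefficients $0$ and $1$, and
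$$(\mu(v)\gamma)_p=\{w\mid (v,w)\text{ is accepted from }p\}.$$
Determinism also gives the following property of every $\mu(v)$, which passes to limits.

**(D)** If an entry contains the empty word, then it contains no other word, and the rest of its row is zero.

## 3 Deterministic rational flows of time

### 3.1 Definition and examples

**Definition 1.** A **deterministic rational flow** is a strict linear order $(S,<)$, where $S$ is a prefix-free regular language and $<$ is recognized by a deterministic transducer. A *model* on it assigns a regular subset of $S$ to each atomic proposition.

Our algorithms take these automata as input and assume that they do present a linear order.

**Example 1.** The *wreath product order* $\prec_k$ on $\{a_1,\dots,a_k\}^*$ (see [20, 12]) is defined by induction, starting with the one-point order for $k=0$. Write $u=u_0a_ku_1\cdots a_ku_m$, where no block $u_i$ contains $a_k$. Two words are compared first by $m$, and then by applying $\prec_{k-1}$ to their first differing blocks.

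The order types satisfy $\alpha_0=1$ and $\alpha_k=\sum_m\alpha_{k-1}^{m+1}$. Thus $\alpha_k=\omega^{\omega^{k-1}}$ for $k\ge1$.

With end markers added, $\prec_k$ is a deterministic rational flow. To see this, we build a machine that reads each tape up to and including its first letter outside $\{a_1,\dots,a_k\}$. It reports these two terminating letters and a verdict $\prec$, $=$ or $\succ$. For $k=0$ it reads one letter from each tape. For $k>0$ it calls the machine for $k-1$ repeatedly, as long as both terminating letters are $a_k$, and stores the first verdict other than $=$.

- If neither terminating letter is $a_k$, it reports the stored verdict, or $=$ if there is none.
- If exactly one is $a_k$, it reads that word to its end and declares it the larger.

Determinism and transitivity alone do not suffice for model checking Until.

**Proposition 1.** *On strict partial orders recognized by deterministic transducers, with regular valuations, the extension of $q\wedge\mathsf U(p,\bot)$ need not be regular, and its non-emptiness is undecidable.*

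*Proof.* Let $g,h:A^*\to B^*$ be morphisms. Omitting end markers, take the points $0w$ for $w\in A^+$, and $1z,2z,3z$ for $z\in B^*$. The order consists of the pairs
$$0w<1z\ \text{ if } z\ne g(w),\qquad 0w<2z\ \text{ if } z\neq h(w),$$
$$1z<3z,\qquad 2z<3z,\qquad 0w<3z.$$
It is transitive, and it is deterministic because the graph of a morphism is. Let $q$ hold at the points $0w$ and $p$ at the points $3z$. The formula holds at $0w$ exactly when $g(w)=h(w)$, so non-emptiness is the Post Correspondence Problem. For $g(a)=h(b)=cc$ and $g(b)=h(a)=c$ the extension is not regular. ◁

### 3.2 Cones

Fix a non-empty deterministic rational flow $(S,<)$ and its transducer. The two heads can drift arbitrarily far apart, but not while they read the same word.

**Lemma 1.** *There is a number $\ell$ such that, for every $u\in S$, the heads remain fewer than $\ell$ positions apart during the run on $(u,u)$.*

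*Proof.* Let $j_i(w)$ be the partial function on states given by reading $w$ on tape $i$ with no move on the other tape. Take a morphism $\phi$ into a finite monoid, of size $m$, that recognizes $S$ and determines $j_1$ and $j_2$. Put $n=2m+1$. By Ramsey's theorem there is $\ell$ such that every word of length $\ell$ has a factor $e_1\cdots e_n$, where the $e_i$ are non-empty and have the same idempotent image.

Suppose that head 1 gets $\ell$ positions ahead; the other case is symmetric. Then $u=xe_1\cdots e_ny'$, and at some moment head 1 has just finished $e_n$ while head 2 has read only a prefix of $x$. Choose $y$ and a non-empty $e$, both of length at most $m$, with $\phi(y)=\phi(y')$ and $\phi(e)=\phi(e_1)$. The words
$$u_0=xe_1\cdots e_n\,y,\qquad u_1=xe_1\cdots e_n\,e\,y$$
are distinct elements of $S$.

Fix $i\in\{0,1\}$. The runs on $(u_i,u_0)$ and $(u_i,u_1)$ both pass through the moment just described, and they agree until head 2 has read $e_n$. After that moment head 1 has at most $2m$ moves left. So head 2 reads some block $e_k$ without interruption, arriving in a state $q$.

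Since $j_2(e_k)$ is idempotent, it fixes $q$. Head 2 therefore reads all the remaining blocks, and $e$ if present, without interruption, and is again in $q$. So the two runs have the same outcome, that is, $u_i<u_0$ iff $u_i<u_1$. By irreflexivity both are false. This holds for both values of $i$, contradicting linearity. ◁

The **cone** of a word $x$ is the set $S_x=\{v\mid xv\in S\}$, ordered by $v<_xw$ iff $xv<xw$. A **cone automaton** is a trim deterministic automaton for $S$ in which words leading to the same state have the same ordered cone.

**Lemma 2.** *Given finitely many regular subsets of $S$, one can compute a cone automaton that recognizes each of them by a suitable set of accepting states.*

*Proof.* For a prefix $x$ of a word in $S$, run the transducer on $(x,x)$ until it halts or asks for a letter beyond $x$. Record its state, the unread parts of the two copies of $x$, and the residual $S_x$. By Lemma 1 there are finitely many such records. The record of $x$ determines $<_x$, and it effectively determines the record of $xa$. Thus the records form a cone automaton. Take its product with complete deterministic automata for the given sets, and trim the result. ◁

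Given a cone automaton, we call its states *vertices*, write $\tau_0$ for the initial vertex, and write $\Delta$ for the set of edges. We identify each word of $S$ with its path in $\Delta^*$. This recoding preserves regularity and determinism.

For a recognized set $Y\subseteq S$, let $Y_\tau$ be the set of paths from $\tau$ to a vertex accepting for $Y$. Each $S_\tau$ carries its cone order, which is deterministic, since a fixed prefix can be stored in the finite control. For every path $h$ from $\tau$ to $\tau'$,
$$v<w\ \text{ in }S_{\tau'}\iff hv<hw\ \text{ in }S_\tau. \tag{1}$$

### 3.3 Ordinals

**Theorem 1.** *An ordinal is the order type of a deterministic rational flow if and only if it is less than $\omega^{\omega^\omega}$. It is decidable whether a given deterministic rational flow is a well-order.*

*Proof.* The predecessors of a point form a regular set [1]. So the initial segments of the orders in Example 1 give all ordinals below $\omega^{\omega^\omega}$.

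For the converse, fix a cone automaton. We claim that the flow is a well-order if and only if, for all $u,v\in S$,
$$u\le v\quad\text{whenever the path $u$ is a subsequence of the path $v$.}\tag{2}$$
Condition (2) excludes infinite descending sequences, by Higman's lemma.

Suppose that $<$ is a well-order, that $xy\in S$, and that $g$ is a loop at the end vertex of $x$. If $xgy<xy$, then (1) gives $xg^{n+1}y<xg^ny$ for all $n$, which is impossible. So inserting a loop never decreases a point. If $u$ is a subsequence of $v$, each omitted stretch of $v$ begins and ends at the same vertex. Hence $v$ arises from $u$ by inserting loops, and (2) follows.

By de Jongh and Parikh [6], a linear extension of the subsequence order on a set of words over $k$ letters has type at most $\omega^{\omega^{k-1}}$. Taking $k=|\Delta|$ gives the upper bound.

By Chambart and Schnoebelen [5], given morphisms $g,h$ and a regular language $L$, one can decide whether $g(\sigma)$ is a subsequence of $h(\sigma)$ for some $\sigma\in L$. Let $L$ be the set of accepting runs of the transducer for $>$, and let $g,h$ extract the two tapes. This decides whether (2) fails. ◁

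## 4 Limits of paths

To evaluate Until we must locate the beginning of a set that may have no least element. In this section we describe such infima by finite expressions.

### 4.1 Comparison vectors

Fix regular sets $P,Z\subseteq S$ and a cone automaton recognizing them. For each vertex $\tau$, each ${\bowtie}\in\{<,\le\}$ and each $Y\in\{S,P,Z\}$, take a deterministic transducer for
$$\{(v,w)\in S_\tau\times Y_\tau\mid v\bowtie w\}.$$
We assume that all its states are reachable, that each state remembers the vertex reached on tape 1, and that there is no transition on a tape-1 edge that does not continue the path. Let $Q$ be the disjoint union of all these state sets, and let $(\mu,\gamma)$ be the resulting matrix representation.

For $v\in S_\tau$, define a column $\beta(v)$ indexed by $Q$. Its $p$-component is $(\mu(v)\gamma)_p$ if $p$ remembers $\tau$, and $0$ otherwise. We compare columns by componentwise inclusion.

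If $p$ remembers $\tau$ and is reached by reading $(x,y)$, then the $p$-component consists of the $w$ such that $yw$ ends in $Y$ and $xv\bowtie yw$. So, by (1),
$$v\le v'\quad\text{implies}\quad\beta(v)\supseteq\beta(v').$$

Let $\mathcal B_\tau$ be the topological closure of $\{0\}\cup\{\beta(v)\mid v\in S_\tau\}$. For $b\in\mathcal B_\tau$, write $b[\bowtie,Y]$ for the component at the initial state of the transducer for $(\tau,\bowtie,Y)$. For $V\subseteq S_\tau$ put $\beta(V)=\bigcup_{v\in V}\beta(v)$. Then
$$\beta(V)[\bowtie,Y]=\{w\in Y_\tau\mid v\bowtie w\text{ for some }v\in V\}.$$

**Lemma 3.**

1. *$\mathcal B_\tau$ is a chain and contains every $\beta(V)$ with $V\subseteq S_\tau$.*
2. *If $b\in\mathcal B_\tau$ and $w\in b[\le,Y]$, then $\beta(w)\subseteq b$.*
3. *For a path $h$ from $\tau$ to $\tau'$, the matrix $\mu(h)$ maps $\mathcal B_{\tau'}$ monotonically into $\mathcal B_\tau$, and $\mu(h)\beta(V)=\beta(hV)$.*

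*Proof.* (1) Incomparability is witnessed by two coefficients, so the closure of a chain is a chain. The union of a countable chain is a limit of its members.

(2) We have $b=\lim\beta(v_n)$ for some $v_n$. For large $n$ it follows that $v_n\le w$, and hence $\beta(v_n)\supseteq\beta(w)$.

(3) We have $\mu(h)\beta(v)=\beta(hv)$. Multiplication by $\mu(h)$ is continuous, and it is monotone because all coefficients are non-negative. ◁

### 4.2 Terms

The *constant part* of a matrix of series is its matrix of coefficients of the empty word.

**Definition 2.** **Terms**, with their endpoints and matrices, are defined inductively.

- Every path is a term.
- Terms $t,t'$ with matching endpoints give the term $tt'$, with $\mu(tt')=\mu(t)\mu(t')$.
- If $t$ has equal endpoints and $\mu(t)$ has idempotent constant part, then $t^\omega$ is a term with the same endpoints, and $\mu(t^\omega)=\lim_n\mu(t)^n$.

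Let $L(t)$ be the regular set of paths obtained by reading each $\omega$ as Kleene plus. If $t$ ends in an accepting vertex $f$, put $\beta(t)=\mu(t)\beta(\varepsilon_f)$, where $\varepsilon_f$ is the empty path at $f$.

**Lemma 4.** *The matrix $\mu(t)$ exists, has computable regular entries, and is a limit of matrices $\mu(h)$ with $h\in L(t)$. If $t^\omega$ is a term and $\mu(t')$ has the same constant part as $\mu(t)$, then*
$$\mu(t^\omega)\mu(t')=\mu(t^\omega).\tag{3}$$

*Proof.* We use induction on terms. Concatenation is handled by continuity.

For $t^\omega$, write $\mu(t)=E+G$, where $E$ is the constant part. By the induction hypothesis $\mu(t)$ satisfies (D). If $E_{pq}=1$, then $E^2=E$ gives $E_{qq}=1$, so row $q$ of $G$ is zero. Thus $EG=0$, and
$$\mu(t)^n=G^n+(I+G+\dots+G^{n-1})E.$$
This converges to $G^*E$. Its entries are given by regular expressions, and they have coefficients $0$ and $1$ because they are limits of such series.

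If $\mu(t')=E+G'$, the same argument gives $EG'=0$, and (3) follows. ◁

In particular, terms act monotonically between the chains $\mathcal B_\tau$, as paths do. The next lemma shows that finitely many terms suffice to reach all infima. Its use of factorization trees is modelled on Simon's treatment of limitedness [19].

**Lemma 5.** *Let $L$ be a regular set of paths from $\tau$ to $\tau'$. One can compute a finite set $H(L)$ of terms, each with $L(t)\subseteq L$, such that for every $V\subseteq S_{\tau'}$,*
$$\beta(LV)=\bigcup_{t\in H(L)}\mu(t)\beta(V).$$

*Proof.* If $L$ contains the empty path, we put that path into $H(L)$. So assume it does not.

Take a morphism $\phi$ from $\Delta^+$ to a finite semigroup $M$ that recognizes $L$, recognizes the set of non-empty paths between any two given vertices, and determines the constant part of $\mu$. Define finite sets of terms as follows. Let $\Theta_0=\Delta$. Obtain $\Theta_{k+1}$ from $\Theta_k$ by adding all concatenations $tt'$ of its members, and all $t^\omega$ with $t\in\Theta_k$ and $\phi(t)$ idempotent. Here $\phi(t^\omega)=\phi(t)$. These are legitimate terms, and every path in $L(t)$ has image $\phi(t)$.

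By Simon's theorem [18], every non-empty word has a factorization tree of height at most $9|M|$. Its leaves are letters, and each inner node either has two children or has children that all share one idempotent image.

*Claim.* Let a path $h$ have such a tree of height at most $k$, and let $b$ belong to the chain at its end vertex. Then some $t\in\Theta_k$ satisfies $\phi(t)=\phi(h)$ and $\mu(t)b\supseteq\mu(h)b$.

The case of a leaf is trivial. Otherwise let $h=h_1\cdots h_n$ be the factorization at the root. Put $b_{n+1}=b$. For $i=n,\dots,1$, apply the induction hypothesis to $h_i$ and $b_{i+1}$ to obtain $t_i$, and put $b_i=\mu(t_i)b_{i+1}$. By monotonicity, $b_1\supseteq\mu(h)b$. If $n=2$, take $t=t_1t_2$.

If $n>2$, all $t_i$ have the same idempotent image, and all $b_i$ lie in one chain. If $b_i\subseteq b_{i+1}$ for every $i<n$, then $b_1\subseteq b_n$ and we take $t=t_n$. Otherwise let $i<n$ be least with $b_i\supsetneq b_{i+1}$. The sequence $\mu(t_i)^jb_{i+1}$ then increases with $j$. Using (3), we obtain
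$$b_1\subseteq b_i\subseteq\mu(t_i^\omega)b_{i+1}=\mu(t_i^\omega)\mu(t_{i+1})\cdots\mu(t_n)b=\mu(t_i^\omega)b.$$
Take $t=t_i^\omega$. This proves the claim.

Let $H(L)=\{t\in\Theta_{9|M|}\mid\phi(t)\in\phi(L)\}$. The claim gives the inclusion from left to right. Conversely, $\mu(t)\beta(V)$ is a limit of columns $\beta(hV)$ with $h\in L$, so it is contained in $\beta(LV)$. ◁

## 5 From linear equations to finite automata

In this section all matrices have rational series as entries, and columns are regarded as elements of right vector spaces over $\mathbb K$. A **rule** is a pair $(F,M)$ of matrices. It *applies* to a column $b$ if $Fb=0$.

The next lemma adapts the linear hull construction of Bell and Smertnig [2] to recursions that are only piecewise linear.

**Lemma 6.** *Let $\Gamma$ be a finite alphabet and let $B:\Gamma^*\to\mathbb K^d$, where $B(\varepsilon)$ has rational entries. Suppose that each $a\in\Gamma$ has a finite set of rules such that, for every $\rho\in\Gamma^*$:*

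- *some rule for $a$ applies to $B(\rho)$;*
- *every rule $(F,M)$ for $a$ that applies to $B(\rho)$ satisfies $B(a\rho)=MB(\rho)$.*

*From $B(\varepsilon)$ and the rules one can compute a **selector**. This is a deterministic finite automaton reading from right to left, with a rule for $a$ attached to each $a$-transition, such that the rules on the transitions leaving the state reached on $\rho$ apply to $B(\rho)$.*

*Proof. Existence.* Since $\mathbb K$ is infinite, a subspace contained in a finite union of subspaces is contained in one of them. Finite unions of subspaces therefore satisfy the descending chain condition: a proper descent replaces some maximal subspaces by finitely many of smaller dimension.

Let $V_1\cup\dots\cup V_m$ be a minimal such union containing $\Omega=B(\Gamma^*)$, with no $V_j$ contained in another. If finitely many subspaces cover $\Omega\cap V_j$, then one of them contains $V_j$. Otherwise we could shrink the union by replacing $V_j$ with its intersections with them.

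Fix $j$ and $a$. The kernels of the matrices $F$ in the rules for $a$ cover $\Omega$, so some rule $(F,M)$ applies to all of $V_j$. Then $M$ maps $\Omega\cap V_j$ into $\Omega$. Hence the preimages $M^{-1}(V_i)$ cover $\Omega\cap V_j$, and $MV_j\subseteq V_i$ for some $i$. Introduce an $a$-transition from $j$ to $i$ carrying this rule. Start in a state $j_0$ with $B(\varepsilon)\in V_{j_0}$. By induction, $B(\rho)\in V_j$ whenever $\rho$ leads to $j$. So this automaton is a selector.

*Computation.* It suffices to test candidates one after another. Given a candidate with $m$ states, define $B'$ from $B'(\varepsilon)=B(\varepsilon)$ by using the attached matrices $M$. By induction on $\rho$, the candidate is a selector if and only if its attached rules always apply to $B'(\rho)$.

Place $B'(\rho)$ in the block of $\mathbb K^{dm}$ indexed by the state reached on $\rho$. Each letter now acts by a single matrix, and the conditions to be tested are linear. The spans of these vectors for $|\rho|\le k$ increase with $k$, and they are constant once two consecutive spans agree. So it is enough to test the words of length at most $dm$. This requires finitely many equality tests between rational series. ◁

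Call a function $f$ on $\Gamma^*$ **linear** if $f(\rho)=FM(\rho)b$ for a matrix $F$, a morphism $M$ into square matrices, and a column $b$, all with rational entries. Call $\{\rho\mid f(\rho)=0\}$ a **zero set**. Linear functions can be subtracted and stacked. Regular sets are zero sets, and the intersection of two zero sets is a zero set.

The following is an effective form, for our ring, of a theorem of Restivo and Reutenauer [16].

**Corollary 1.** *If $X$ and $\Gamma^*\setminus X$ are both given as zero sets, then $X$ is an effectively computable regular set.*

*Proof.* Stack the two representations. We obtain $B(\rho)=M(\rho)b$ and matrices $F_1,F_2$ such that $F_1B(\rho)=0$ iff $\rho\in X$, and $F_2B(\rho)=0$ iff $\rho\notin X$. Give each letter $a$ the single rule $(0,M(a))$. Add a letter $\#$ that acts as the identity and has the two rules $(F_1,I)$ and $(F_2,I)$. In a selector, the rule on the $\#$-transition leaving the state reached on $\rho$ tells whether $\rho\in X$. ◁

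## 6 Model checking Since and Until

We shall need the futures of gaps as well as those of points. The following notion covers both.

**Definition 3.** A **future system** for $(S,<)$ over a finite alphabet $\Gamma$ consists of a finite set of indices with a distinguished index $r_0$, square matrices $\nu(a)$ for $a\in\Gamma$, and a column $\eta$. All entries are regular languages. Put
$$C_r(\rho)=(\nu(\rho)\eta)_r,\qquad C=C_{r_0}.$$
We require that these series have coefficients $0$ and $1$. We also require that, if a word $y$ occurs in some $\nu(\sigma)_{r_0r}$, then every $C_r(\rho)$ is a final segment of the cone $S_y$. In particular, $C(\rho)$ is a final segment of $S$.

**Example 2.** The matrix representation $(\mu,\gamma)$ of the transducer for $<$ is a future system, with $C(u)=\{y\mid u<y\}$. Indeed, if $y\in\mu(x)_{r_0r}$, then $C_r(v)=\{w\mid xv<yw\}$.

More generally, we may take for the $\nu(a)$ any finitely many limits of matrices $\mu(x)$ that have regular entries. A word occurring in $\nu(\sigma)_{r_0r}$ then occurs in some $\mu(x)_{r_0r}$, and a limit of final segments is a final segment.

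**Proposition 2.** *Given a deterministic rational flow, a future system for it, and regular sets $P,Z\subseteq S$, the set*
$$X=\{\rho\in\Gamma^*\mid\text{some }y\in C(\rho)\cap P\text{ has no }z\in C(\rho)\cap Z\text{ with }z<y\}$$
*is an effectively computable regular set.*

*Proof.* We use the notation of Section 4. Take the product of the future system with the cone automaton and keep only the reachable indices. Then each index $r$ has a vertex $\tau(r)$, the entry $\nu(a)_{rs}$ consists of paths from $\tau(r)$ to $\tau(s)$, and $C_r(\rho)$ is a final segment of $S_{\tau(r)}$.

*Step 1: a finite automaton computes infima.* Let $Y\in\{P,Z\}$ and put $W_r(\rho)=C_r(\rho)\cap Y_{\tau(r)}$. Then $W(a\rho)=\nu(a)W(\rho)$. Let $B(\rho)$ stack all columns $\beta(W_r(\rho))$ and all series $W_r(\rho)$.

If $W_r(\varepsilon)\neq\emptyset$, split it according to the last vertex and apply Lemma 5. A non-empty finite union in a chain equals one of its members. So we can compute a term $e_r$ with $L(e_r)\subseteq W_r(\varepsilon)$ and $\beta(e_r)=\beta(W_r(\varepsilon))$. This gives $B(\varepsilon)$.

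A rule for $a$ chooses, for each $r$, either nothing or a pair $(s,t)$ with $t\in H(\nu(a)_{rs})$. Accordingly put
$$c_r=0\qquad\text{or}\qquad c_r=\mu(t)\,\beta(W_s(\rho)).$$
The matrix $M$ of the rule produces the columns $c_r$ and the column $\nu(a)W(\rho)$. Its matrix $F$ expresses the equations
$$c_r[\le,Y]=(\nu(a)W(\rho))_r\quad\text{for all }r.\tag{4}$$
Both are linear in $B(\rho)$.

We check the hypotheses of Lemma 6. By Lemma 5, $\beta(W_r(a\rho))$ is the largest of the finitely many possible values of $c_r$. Choosing this value for each $r$ satisfies (4), because $C_r(a\rho)$ is a final segment. Conversely, if (4) holds, then Lemma 3(2) gives $c_r\supseteq\beta(W_r(a\rho))$, and hence equality.

We thus obtain a selector. Let $\rho=a_1\cdots a_n$ with $C(\rho)\cap Y\ne\emptyset$. Start at $r_0$, and let $(r_i,t_i)$ be the choice made for $r_{i-1}$ by the rule selected at $a_i$. By (4) these choices exist, and all the sets $W_{r_i}(a_{i+1}\cdots a_n)$ are non-empty. The term $T_Y(\rho)=t_1\cdots t_ne_{r_n}$ satisfies
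$$L(T_Y(\rho))\subseteq C(\rho)\cap Y,\qquad\beta(T_Y(\rho))=\beta(C(\rho)\cap Y).\tag{5}$$

The sequence $t_1,\dots,t_n,e_{r_n}$ is the output of an unambiguous finite automaton, which guesses the run of the selector and follows the indices $r_i$. This automaton accepts $\rho$ exactly when $C(\rho)\cap Y\neq\emptyset$. Replacing its outputs by their matrices, and its final outputs by their columns, shows that $\rho\mapsto\beta(C(\rho)\cap Y)$ is linear.

*Step 2: the complement of $X$ is a zero set.* We have $\rho\notin X$ iff every point of $C(\rho)\cap P$ lies strictly above some point of $C(\rho)\cap Z$. As $C(\rho)$ is a final segment, this means
$$C(\rho)\cap P=\beta(C(\rho)\cap Z)[<,P].$$
Both sides are linear functions of $\rho$.

*Step 3: $X$ is a zero set.* Let $N=|Q|$. For a term $T$, let $T^\flat\in L(T)$ be the path obtained by replacing every $\omega$ with the exponent $N$. Consider the equation
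$$\beta(T^\flat)[\le,Z]=C(\rho)\cap Z.\tag{6}$$
We show that $\rho\in X$ iff $T_P(\rho)$ is defined and satisfies (6). This suffices, since the domain of $T_P$ is regular and $\rho\mapsto\beta(T_P(\rho)^\flat)$ is linear, by the automaton of Step 1.

If (6) holds for $T=T_P(\rho)$, then $T^\flat$ lies in $C(\rho)\cap P$ and witnesses $\rho\in X$.

Conversely, let $y$ witness $\rho\in X$. We prove (6) for *every* term $T$ with
$$L(T)\subseteq C(\rho)\quad\text{and}\quad y\in\beta(T)[\le,S].$$
By (5), this includes $T_P(\rho)$. The induction is on the nesting depth of $\omega$ in $T$, and then on the number of subterms $t^\omega$ of that depth.

If $T$ is a path, then $T\le y$. Every point of $C(\rho)\cap Z$ is at least $y$, and every point that is at least $T$ belongs to $C(\rho)$. This gives (6).

Otherwise write $T=T't^\omega T''$ with $t^\omega$ of maximal depth, and put $T_n=T't^nT''$. Since $\beta(T_n)$ converges to $\beta(T)$, the induction hypothesis applies to $T_n$ for all large $n$. With $M=\mu(t^\flat)$, we have
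$$\beta(T_n^\flat)[\le,Z]=\lambda M^nc$$
for a fixed row $\lambda$ and a fixed column $c$. This expression therefore equals $C(\rho)\cap Z$ for all large $n$.

Let $V_k\subseteq\mathbb K^N$ be the span of $\{M^nc\mid n\ge k\}$. Then $V_{k+1}=MV_k\subseteq V_k$, so $V_k=V_N$ for all $k\ge N$. The row $\lambda(M-I)$ vanishes on $V_k$ for large $k$, and hence on $V_N$. Thus $\lambda M^nc$ is constant for $n\ge N$. Since $T_N^\flat=T^\flat$, we obtain (6).

Corollary 1 now completes the proof. ◁

**Theorem 2.** *For every model on a deterministic rational flow and every formula $\varphi$ built from atomic propositions by boolean connectives, $\mathsf U$ and $\mathsf S$, the set $[\![\varphi]\!]$ is regular. An automaton for it can be computed from $\varphi$ and the presentation of the model.*

*Proof.* We use induction on $\varphi$. The atomic and boolean cases are immediate. For $\mathsf U(\varphi,\psi)$, apply Proposition 2 to the first system of Example 2, with $P=[\![\varphi]\!]$ and $Z=[\![\neg\psi]\!]$. For $\mathsf S$, use the inverse order, which is again a deterministic rational flow. ◁

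## 7 Model checking stronger languages

### 7.1 First-order logic

**Theorem 3.** *In every model on a deterministic rational flow, each first-order formula with one free variable defines a regular set, computable from the formula and the presentation of the model. In particular, the first-order theory of the model is decidable, uniformly in the presentation.*

*Proof.* By Stavi's theorem, Theorem 2 and symmetry, it remains to treat $\mathsf U'(\varphi,\psi)$ when $[\![\varphi]\!]$ and $[\![\psi]\!]$ are regular. Put $Z=[\![\neg\psi]\!]$, $\theta=\psi\wedge\mathsf U(\top,\psi)$, and
$$K(u)=\{w\in S\mid u<z<w\text{ for some }z\in Z\}.$$
The points $w>u$ outside $K(u)$ are exactly those for which $\psi$ holds throughout $(u,w)$. We claim that $\mathsf U'(\varphi,\psi)$ holds at $u$ if and only if both of the following hold:

- **(a)** $u$ satisfies $\mathsf U(\top,\psi)\wedge\neg\mathsf U(\neg\theta,\psi)$;
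- **(b)** some $y\in K(u)$ has no smaller point of $K(u)$ at which $\varphi$ fails.

If $\mathsf U'(\varphi,\psi)$ holds at $u$, the upper part of the gap is $K(u)$. Then (a) holds because the lower part has no greatest element, and (b) is immediate.

Conversely, assume (a) and (b). Then $K(u)$ is a non-empty final segment, and all points $w>u$ outside it satisfy $\theta$. So every point of $Z$ above $u$ belongs to $K(u)$. It follows that $K(u)$ has no least element and that $\psi$ fails arbitrarily early in it.

A greatest element of $S\setminus K(u)$ would satisfy $\mathsf U(\top,\psi)$, and the witness for this would be a larger point outside $K(u)$. Thus $K(u)$ is the upper part of a gap, and (b) supplies the required initial segment. This proves the claim.

Condition (a) is effectively regular by Theorem 2. For (b), apply Step 1 of Proposition 2 to $C(u)=\{y\mid u<y\}$. By (5),
$$K(u)=\beta(T_Z(u))[<,S]$$
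when $T_Z(u)$ is defined, and $K(u)$ is empty otherwise.

Let $\Gamma'$ be the finite set of terms output by the automaton for $T_Z$. Restrict their matrices to the transducer for $(\tau_0,<,S)$. By Example 2 they form a future system $C'$ over $\Gamma'$, and $C'(T_Z(u))=K(u)$.

Apply Proposition 2 to $C'$, with $S$ and $[\![\neg\varphi]\!]$ in the roles of $P$ and $Z$. We obtain a regular set $X'$ such that (b) holds iff $T_Z(u)$ is defined and belongs to $X'$. The inverse image of $X'$ under the rational function $T_Z$ is effectively regular. ◁

### 7.2 Hybrid and counting modalities

Consider the hybrid tense logic $\mathbf H_t(@,\downarrow)$ of [1], extended with the universal and difference modalities and with the modalities $\Diamond^{\ge k}$ for finite $k$, in both directions and nested arbitrarily. Its formulae without free state variables translate into first-order formulae with one free variable, with nominals becoming singleton predicates. Membership and non-emptiness are decidable for regular sets, so Theorem 3 gives the following.

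**Corollary 2.** *For this language, local model checking, global model checking and satisfiability in a given model are decidable on deterministic rational flows.*

## 8 Concluding remarks

Deterministic asynchronous automata present more flows of time than synchronous word automata do. Nevertheless, first-order model checking on these flows can still be carried out with regular sets, and Proposition 1 shows that linearity cannot be weakened to transitivity.

We have not settled the case of *non-deterministic* rational linear orders. Determinism is used in Lemma 1, in property (D), and to ensure that matrix products compute characteristic series. We do not know whether Theorems 1 and 3 hold without it.

The search in Lemma 6 gives no complexity bound. We also do not know whether every deterministic rational flow is isomorphic to a tree-automatic order, although by Theorem 1 and [7] the two classes contain the same ordinals.
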